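# Factor-Augmented IV Estimands with Unobserved Treatments and Heterogeneous Effects: How Many Factors Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

The factor-augmented treatment effects (FATE) model of Harris (2022) pools instruments across outcomes by assuming that each of $L$ unobserved versions of a treatment has a constant effect. I determine how much of the method survives when effects are bounded but otherwise vary freely across individuals, using two-stage least squares weighting and no covariates. FATE can report a negative effect when every instrument is valid and every effect is positive. For uncorrelated instruments I find the exact maximum of its negative weight. Under additive random utility, the worst-case bias with $r$ factors, for an instrument of given strength, is of exact order $r^{-3/2}(\log r)^{L-1}$. No smoothness is assumed, and the bound does not depend on the numbers of instruments and outcomes. Without restrictions on choice, the exact order is $\min\{\sqrt L/r,\ r^{-1/2}\}$. In a Gaussian reduced-form model with uncorrelated errors and at least as many outcomes as instruments, FATE with a data-driven $r$ is minimax rate optimal for the reduced form. With many instruments and additive utility, no estimator in that model improves on a squared error of order $N^{-2/3}(\log N)^{2(L-1)/3}$ at sample size $N$.

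## 1 Introduction

A record of college attendance does not say what was studied, where, or how hard. An instrument that lowers the price of college may therefore move students between kinds of college as well as into college, and its IV estimand need not be a convex average of anyone's returns. Students also differ in what they gain from any one kind. This paper asks what can be learned by pooling instruments when both forms of heterogeneity are present.

Harris (2022) solves the pooling problem for the first form. If each of $L$ unobserved versions has a constant effect on each outcome, the matrix of IV estimands, indexed by instruments and outcomes, has rank at most $L$. His FATE estimator imposes this structure and defines its leading component by a credible instrument, which I call the anchor. His Theorem 4 shows that this component's effect is a convex average of the versions' effects. He leaves open whether a similar result holds with heterogeneous effects, or with more versions than the model allows.

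I first show that the exact result does not extend. Suppose the instruments are uncorrelated and the anchor supplies a share $\omega$ of the explained first-stage variance. Under two-stage least squares (2SLS) weighting, FATE can place total negative weight $(\omega^{-1/2}-1)/4$ on the instruments' estimands, and never more. Three valid instruments, two outcomes and two factors suffice to attain this bound and reverse a sign. The bound is largest for a weak anchor, which is the case for which the method was recommended.

My main result is that an approximate version does extend, at a rate that I determine exactly. The table gives worst-case orders over all populations with bounded effects.

| Choice behavior | Bias with $r$ factors | Reduced-form misfit | Minimax squared error |
|---|---|---|---|
| All comparisons satisfy Harris's net monotonicity | $r^{-3/2}$ | $r^{-1}$ | $N^{-2/3}$ |
| Additive utility, $L$ versions | $r^{-3/2}(\log r)^{L-1}$ | $r^{-1}(\log r)^{L-1}$ | $N^{-2/3}(\log N)^{2(L-1)/3}$ |
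| Unrestricted, $L$ versions | $\min\{\sqrt L/r,\ r^{-1/2}\}$ | $\min\{\sqrt{L/r},1\}$ | $\min\{\sqrt{L/N},1\}$ |

The bias column refers to 2SLS weighting and an instrument of given strength. The lower bounds on misfit hold under any weighting. The last column refers to the Gaussian model of Section 4, with many instruments and at least as many outcomes. Constants in the middle row depend on $L$.

Under additive utility, then, switching among unobserved versions costs only a power of a logarithm relative to having no harmful switching at all. Harris notes that his methods do not require instruments to shift everyone's utilities equally. With heterogeneous effects, dropping that restriction worsens the bias exponent from $3/2$ to $1$.

Tsao et al. (2026) also study IV estimands for aggregated treatments. Kolesár (2013), Andrews (2019) and Chow and Kasahara (2026) show that LIML and GMM estimands for a single outcome can leave the range of the instrument-specific estimands. I know of no earlier bounds for the multiple-outcome estimand studied here. Low-rank approximations of latent heterogeneity usually rest on smoothness (Griebel and Harbrecht, 2014; Freeman and Weidner, 2023). I use instead the representation of a choice as a product of threshold indicators (Lee and Salanié, 2018), together with Matsaev's inequality for triangular truncation (Gohberg and Krein, 1970).

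The logarithmic exponents in the table are familiar from hyperbolic cross approximation and tensor product regression under uniform measures (Dũng, Temlyakov and Ullrich, 2018; Lin, 2000), and my additive example borrows that construction. For arbitrary configurations of $n$ points, Matoušek, Nikolov and Talwar (2020) obtain bounds that give the relevant singular values as $O((\log n)^L/j)$. The present problem needs a bound free of $n$ and with the right exponent, which Lemma 2 supplies. FATE is a form of reduced-rank regression (Anderson, 1951), and my rule for choosing $r$ and its oracle inequality follow Bunea, She and Wegkamp (2011).

Section 2 sets up the estimand and bounds its negative weights. Section 3 proves matching upper and lower bounds on its bias. Section 4 treats estimation, and Section 5 concludes.

## 2 IV Estimands under Treatment and Effect Heterogeneity

### 2.1 Potential Outcomes and Choices

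Individual $i$ has potential outcomes $Y_i(0),\dots,Y_i(L)$, each a row vector in $\mathbb R^J$. The effect of version $\ell$ is $\tau_{i\ell}=Y_i(\ell)-Y_i(0)$. The indicator $D_{i\ell}(z)$ records whether $i$ takes version $\ell$ when the instruments equal $z\in\mathbb R^K$, and at most one version is taken. The researcher observes $Z_i$, the composite treatment $D_i=\sum_{\ell\ge1}D_{i\ell}(Z_i)$, and $Y_i=Y_i(0)+\sum_{\ell\ge1}D_{i\ell}(Z_i)\tau_{i\ell}$.

I write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $s_j(\cdot)$ for the $j$th largest singular value, and $\|\cdot\|_*$ for the sum of the singular values. Three conditions are maintained throughout.

**Condition 1 (Independence and Exclusion).** *$Z_i$ is independent of the collection of all potential outcomes and potential choices.*

**Condition 2 (Relevance).** *$\Omega=\operatorname{Var}(Z_i)$ is finite and nonsingular, and $\gamma=\Omega^{-1}\operatorname{Cov}(Z_i,D_i)\ne0$.*

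**Condition 3 (Bounded Effects).** *$Y_i(0)$ has finite variance, and $\|\tau_{i\ell}\|\le1$ for all $i$ and $\ell$.*

If outcomes are divided by $\sqrt J$, Condition 3 bounds the root mean square effect across outcomes. Effects may depend on choices in any way. Let $\mathcal U_L$ be the class of populations with $L$ versions that satisfy Conditions 1–3, with any $K$ and $J$. Define
$$p(z)=\mathbb E\sum_{\ell\ge1}D_{i\ell}(z),\qquad h(z)=\mathbb E\sum_{\ell\ge1}D_{i\ell}(z)\tau_{i\ell}.$$

I consider two restrictions on choice. The first is Harris's model of college attendance.

**Condition 4 (Additive Utility).** *At $z$, individual $i$ takes the $\ell\in\{0,\dots,L\}$ that maximizes $U_{i\ell}+\mu_\ell(z)$, where $U_{i0}=\mu_0=0$ and ties are broken by a fixed priority.*

The functions $\mu_\ell$ and the joint distribution of tastes and effects are arbitrary. The second restriction is Harris's extension of de Chaisemartin (2017), applied to the vector of outcomes.

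**Condition 5 (Net Uniform Unordered Monotonicity).** *For every $\ell\geq 1$ and all $z,z'$ with $p(z)\ge p(z')$, those who take $\ell$ at $z$ but not at $z'$ include a subgroup with the same mass and the same mean of $\tau_{i\ell}$ as those who take $\ell$ at $z'$ but not at $z$.*

Let $\mathcal A_L$ and $\mathcal N_L$ be the subclasses of $\mathcal U_L$ that satisfy Conditions 4 and 5, respectively. A population in $\mathcal A_1$ has no defiers, so it belongs to every $\mathcal N_L$ once unused versions are added.

### 2.2 The Factor-Augmented Estimand

Let $\Pi=\Omega^{-1}\operatorname{Cov}(Z_i,Y_i)$ be the $K\times J$ reduced form, with rows $\Pi_k$. When $\gamma_k\neq0$, the IV estimand for instrument $k$, controlling for the others, is $\beta_k=\Pi_k/\gamma_k$.

Call an instrument *valid* if it is binary, is independent of the other instruments, has a positive first stage, and moves no one out of any version when it alone is switched on. This is Harris's uniform unordered monotonicity for those comparisons, and it makes $\beta_k$ a convex average of individual effects. The anchor is instrument 1.

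FATE with $r\le K$ factors fits $\Pi$ by $\Gamma\lambda$. The $r\times J$ matrix $\lambda$ holds component effects, and the $K\times r$ matrix $\Gamma$ holds component first stages, with $\Gamma\mathbf 1=\gamma$. Harris's weights are $\Gamma_{k\ell}/\gamma_k$. I study the fit that minimizes $\|\Omega^{1/2}(\Pi-\Gamma\lambda)\|_F$. This is GMM with 2SLS weighting and the first stage fitted exactly, whereas Harris's application uses two-step weights.

Write $\beta_k^{(r)}=(\Gamma\lambda)_k/\gamma_k$. His normalization makes $\beta_1^{(r)}$ the effect of the first component. The case $r=1$ is 2SLS, and the case $r=K$ returns $\beta_k$. I call $\beta_k^{(r)}-\beta_k$ the bias.

It is convenient to standardize. With $\tilde Z=\Omega^{-1/2}(Z-\mathbb EZ)$, put
$$M=\Omega^{1/2}\Pi=\mathbb E[\tilde Zh(Z)],\qquad g=\Omega^{1/2}\gamma=\mathbb E[\tilde Zp(Z)],\qquad Q=I-gg'/\|g\|^2 .$$
The matrices $\Omega^{1/2}\Gamma\lambda$ are exactly those of the form $ga+R$, with $a$ a row vector and $\operatorname{rank}R\le r-1$. By the Eckart–Young theorem the fit is
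$$M_r=(I-Q)M+[QM]_{r-1},\tag{1}$$
where $[\cdot]_{r-1}$ keeps the first $r-1$ terms of a singular value decomposition. If singular values are tied, any such choice is allowed.

Define the misfit $\Delta_r=\|M-M_r\|_F$, whose square is the population GMM criterion. Define the strength of instrument $k$ as $\rho_k=|\gamma_k|/\sqrt{(\Omega^{-1})_{kk}}$. Since $\|M-M_r\|=s_r(QM)\le s_r(M)$,
$$\|\beta_k^{(r)}-\beta_k\|\le \frac{s_r(M)}{\rho_k},\qquad \Delta_r^2\le\sum_{j\ge r}s_j(M)^2.\tag{2}$$
With constant effects, $\Delta_L=0$ whenever $L\le K$.

### 2.3 Negative Weights

Consider three independent coin flips, each of which brings its own group into treatment. Let the group sizes be proportional to $(1,\sqrt2,1)$, so that the 2SLS weights are $(1/4,1/2,1/4)$. Let the groups' effects on two outcomes, in percentage points, be
$$\beta_1=(1,9),\qquad\beta_2=(1,1),\qquad\beta_3=(9,1).$$
Then 2SLS gives $(3,3)$. With two factors, FATE projects the three points onto the best-fitting line, which is $y_1+y_2=6$. It reports $\beta_1^{(2)}=(-1,7)$. Thus one factor and three factors both give the correct sign, while two factors do not. The next theorem shows that this example is extremal.

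**Theorem 1.** *Suppose Conditions 1–3 hold, the instruments are uncorrelated, and every $\gamma_k\neq0$. Let $\omega=g_1^2/\|g\|^2$. For every $r$, $\beta_1^{(r)}=\sum_kw_k\beta_k$ for scalar weights that sum to one and satisfy*
$$\sum_k\max\{-w_k,0\}\le\kappa:=\tfrac14\big(\omega^{-1/2}-1\big).$$
*For every $\omega\in(0,1)$ there is a population with three valid instruments, two outcomes and positive individual effects in which the first coordinate of $\beta_1^{(2)}$ is negative and equals*
$$\min_k\beta_{k1}-\kappa\big(\max_k\beta_{k1}-\min_k\beta_{k1}\big).$$

*Proof.* By (1), $M_r=PM$ for an orthogonal projection $P$ with $Pg=g$. Row $k$ of $M$ is $g_k\beta_k$, so the weights $w_k=P_{1k}g_k/g_1$ represent $\beta_1^{(r)}$ and sum to one. The matrix $2P-I$ is orthogonal, and
$$w_k=\tfrac12\mathbb 1\{k=1\}+\tfrac12(2P-I)_{1k}\,g_k/g_1 .$$
Cauchy–Schwarz gives $\sum_k|w_k|\le(1+\omega^{-1/2})/2$, which is the stated bound.

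For the example, let $s=\sqrt\omega$ and
$$(\omega_1,\omega_2,\omega_3)=\Big(s^2,\ \frac{(1-s)(1+2s)}2,\ \frac{1-s}2\Big),$$
which sum to one. Take three independent fair coins. Group $k$ has mass proportional to $\sqrt{\omega_k}$, is treated exactly when $z_k=1$, and has effect $\beta_k$. Then $g/\|g\|=(\sqrt{\omega_k})_k$.

The unit vectors $e_1$ and $f=(\sqrt{\omega_1},\sqrt{\omega_2},-\sqrt{\omega_3})'$ both have inner product $s$ with $g/\|g\|$. Hence $v=(e_1-f)/\|e_1-f\|$ is orthogonal to $g$. For $P=I-vv'$, the reflection $2P-I$ sends $e_1$ to $f$, so $w_3=-\omega_3/(2s)=-\kappa$.

It remains to make FATE select this $P$. Let $u$ be a unit vector orthogonal to $g$ and $v$. Give the three groups first-outcome effects $(\delta,\delta,1)$ with $0<\delta<\kappa/(1+\kappa)$, and write the first column of $QM$ as $a_1u+a_2v$. Choose the second-outcome effects so that the second column of $M$ is $Tu-(a_1a_2/T)v+T'g$. Then
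$$QMM'Q=(a_1^2+T^2)\,uu'+(a_2^2+a_1^2a_2^2/T^2)\,vv'.$$
For large $T$ the leading eigenvector is $u$, so $M_2=PM$. For large $T'$ all effects are positive. The first coordinate of $\beta_1^{(2)}$ is $\delta-\kappa(1-\delta)<0$. A common rescaling of the effects secures Condition 3. ∎

If all groups take the same version, this example has $L=1$ and heterogeneous effects. If group $k$ takes version $k$, it has constant effects and one more version than the fitted model allows. Either departure from Harris's assumptions can therefore reverse a sign.

## 3 The Number of Factors

I now ask how quickly the bias vanishes as factors are added. Associate with each class the sequence
$$b_r=\begin{cases}r^{-3/2}&\text{for }\mathcal N_L,\\ r^{-3/2}\log^{L-1}(er)&\text{for }\mathcal A_L,\\ \min\{\sqrt L/r,\ r^{-1/2}\}&\text{for }\mathcal U_L.\end{cases}$$
From here on, $c$ and $C$ denote positive constants that may change between appearances. They are absolute for $\mathcal N_L$ and $\mathcal U_L$, and depend only on $L$ for $\mathcal A_L$. I use the standard inequalities
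$$s_{j+j'-1}(A+B)\le s_j(A)+s_{j'}(B),\qquad s_{j+j'-1}(AB)\le s_j(A)s_{j'}(B).\tag{3}$$

### 3.1 Upper Bounds

To *truncate* a matrix $A$, give its rows real labels $x_a$ and its columns real labels $u_b$, and replace $A_{ab}$ by zero unless $x_a<u_b$. Call the result $A^\triangle$. Weak inequalities are covered by lowering the row labels slightly.

Under additive utility each pairwise comparison of alternatives is one truncation, and a choice is $L$ of them. The first lemma is Matsaev's inequality. I include the classical argument, given in operator form by Randrianantoanina (1998).

**Lemma 1.** *For every real matrix $A$, every truncation and every $j$, $s_j(A^\triangle)\le4\|A\|_*/j$.*

*Proof.* Assume $A\ne0$, and let $A=\sum_is_i\,p_iq_i'$ be a singular value decomposition. The matrix
$$B=\sum_is_i\binom{p_i}{q_i}\binom{p_i}{q_i}'$$
is positive semidefinite, has trace $2\|A\|_*$, and has $A$ as its off-diagonal block. Order its indices by their labels, placing column indices first among ties. Let $F$ be the matrix that is upper triangular in this order and satisfies $F+F'=2B$. Then $2A^\triangle$ is a submatrix of $F$.

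For $t>0$ put $G=F(tI+F)^{-1}$. This matrix is triangular with diagonal entries $B_{ii}/(t+B_{ii})$, so $\operatorname{tr}G\le\operatorname{tr}B/t$. For $x=(tI+F)y$ we have $Gx=Fy$ and
$$x'Gx=t\,y'By+\|Fy\|^2\ge\|Gx\|^2 .$$
Summing over an orthonormal basis of vectors $x$ gives $\|G\|_F^2\le\operatorname{tr}B/t$.

Take $t=4\operatorname{tr}B/j$, so that $s_j(G)\le1/2$. On a subspace of vectors $y$ of codimension at most $j-1$, we then have $\|Fy\|\le\frac12\|ty+Fy\|$, and hence $\|Fy\|\le t\|y\|$. Thus $s_j(F)\le t=8\|A\|_*/j$. ∎

Each further truncation costs one logarithm. The interpolation step below is standard; see Sukochev, Tulenov and Zanin (2019) for its general form.

**Lemma 2.** *Let $A_d$ result from $d\geq1$ successive truncations, with arbitrary labels, of a rank-one matrix of norm one. Then $s_j(A_d)\le C_d\log^{d-1}(ej)/j$, where $C_d$ depends only on $d$.*

*Proof.* The case $d=1$ is Lemma 1. Assume the claim for $d$, fix $j$, and split $A_d=X+X'$ with $X=[A_d]_j$. (Here $X'$ denotes the remainder.) Summing the assumed bounds gives
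$$\|X\|_*\le C_d\log^d(ej),\qquad \|X'\|_F\le C_d'\,j^{-1/2}\log^{d-1}(ej).$$
Truncation is linear and does not increase the Frobenius norm. By (3) and Lemma 1,
$$s_{2j-1}(A_{d+1})\le\frac{4\|X\|_*}{j}+\frac{\|X'\|_F}{\sqrt j}\le(4C_d+C_d')\frac{\log^d(ej)}{j}.$$
Even indices follow by monotonicity. ∎

**Theorem 2.** *For every population in $\mathcal N_L$, $\mathcal A_L$ or $\mathcal U_L$, every $r\le K$, and every instrument with $\gamma_k\ne0$,*
$$\|\beta_k^{(r)}-\beta_k\|\le Cb_r/\rho_k,\qquad\Delta_r\le C\sqrt r\,b_r .$$

*Proof.* I first reduce to finite matrices. Draw $n$ instrument values $Z_a$ and, independently, $n$ individuals indexed by $b$. Let $W$ have rows $\tilde Z_a'/\sqrt n$, let $A_\ell$ have entries $D_{b\ell}(Z_a)/n$, and let $B_\ell$ have rows $\tau_{b\ell}/\sqrt n$. Then
$$M^n=W'\sum_{\ell=1}^LA_\ell B_\ell$$
is a two-sample average with mean $M$ and a square-integrable kernel. Hence $M^n\to M$ and $\|W\|\to1$ in probability, and bounds on the singular values of $\sum_\ell A_\ell B_\ell$ that are free of $n$ pass to $M$. Note that $\|B_\ell\|_F\le1$ and $\sum_\ell\|A_\ell\|_F^2\le1$.

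*Unrestricted choice.* We have $\|\sum_\ell A_\ell B_\ell\|_*\le\sum_\ell\|A_\ell\|_F\|B_\ell\|_F\le\sqrt L$, so $s_j(M)\le\sqrt L/j$. Bessel's inequality gives $\|M\|_F^2\le\mathbb E\|h(Z)\|^2\le1$. Hence $s_r(M)\le b_r$ and $\sum_{j\ge r}s_j(M)^2\le\min\{2L/r,1\}$. Now apply (2).

*Additive utility.* With some inequalities made weak according to the tie rule,
$$D_{b\ell}(Z_a)=\prod_{\ell'\in\{0,\dots,L\}\setminus\{\ell\}}\mathbb 1\{\mu_{\ell'}(Z_a)-\mu_\ell(Z_a)<U_{b\ell}-U_{b\ell'}\}.$$
Thus $A_\ell$ results from $L$ truncations of the constant matrix with entries $1/n$. Lemma 2, the bound $s_j(B_\ell)\le j^{-1/2}$ and (3) give
$$s_{2L(j-1)+1}\Big(\sum_\ell A_\ell B_\ell\Big)\le\sum_\ell s_j(A_\ell)s_j(B_\ell)\le Cj^{-3/2}\log^{L-1}(ej).$$
Taking $j=\lceil r/(2L)\rceil$ yields $s_r(M)\le Cb_r$ for all $r$. Since $\sum_{j\ge r}b_j^2\le Crb_r^2$, (2) gives the result.

*Net monotonicity.* Under Condition 5, $h(z)-h(z')$ is the total effect on the compliers who remain after defiers are cancelled. Their mass is $p(z)-p(z')$, so $\|h(z)-h(z')\|\le|p(z)-p(z')|$. Therefore $h=f\circ p$ for a 1-Lipschitz function $f$, which extends to $[0,1]$ by continuity and linear interpolation. Writing $\dot f$ for its derivative,
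$$h(z)=f(0)+\int_0^1\mathbb 1\{u\le p(z)\}\dot f(u)\,du,\qquad\|\dot f\|\le1.$$
So $M$ is also the standardized reduced form of a population in $\mathcal A_1$, and the previous case applies with $L=1$. ∎

When the anchor is valid, Theorem 2 places the FATE effect within $Cb_r/\rho_1$ of a convex average of individual effects. The other instruments may violate monotonicity in any way the class permits.

### 3.2 Lower Bounds

None of these rates can be improved, even when the anchor is valid and strong.

**Theorem 3.** *For each of the three classes and every $r\ge1$, there is a population in the class with at most $Cr$ instruments and $Cr$ outcomes, and a valid anchor with $\rho_1\ge1/4$, such that*
$$\|\beta_1^{(r)}-\beta_1\|\ge cb_r\qquad\text{and}\qquad s_{2r}(M)\ge cb_r .$$
*In particular, every matrix of rank at most $r$ is at Frobenius distance at least $c\sqrt r\,b_r$ from $M$.*

*Proof.* The last claim follows from the second by the Eckart–Young theorem. For the first two, I start from a *site design*: $m$ equally likely sites, and a population with effects of norm at most one whose choices depend on the site. Let $h^\circ(s)$ and $p^\circ(s)$ be the values of $h$ and $p$ at site $s$, with averages $\bar h$ and $\bar p$. Let $H$ have rows $h^\circ(s)/\sqrt m$.

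*Step 1: adding an anchor.* Suppose $s_{2r+2}(H)\ge b>0$. Then $b\le\|H\|_F\le1$. Put $\eta=b/5$.

The instruments are two fair coins $z_1,z_2$ and $m-1$ site dummies, with the coins and the site $S$ mutually independent. Add one outcome, and form three groups of equal mass:

- Group A behaves as in the site design when $z_1z_2=1$ and is otherwise untreated. Its effects are $\frac12(\tau_{i\ell},0)$.
- Group B is treated exactly when $z_1z_2=1$. Its effect under every version is $\frac12(-\bar h,-\eta(\bar p+3))$.
- Group C is treated exactly when $z_1=1$. Its effect under every version is $\frac12(0,\eta(\bar p+2))$.

All effects have norm at most one. No one is treated when $z_1=0$, so the anchor is valid.

This construction preserves additive utility. Suppose the site design is additive, and take $a$ such that $|\mu_\ell(s)|$ and $|U_{i\ell}+\mu_\ell(s)|$ are always below $a/2$. For $\ell\ge1$, use the shifts $\mu_\ell(S)+a(2z_1+z_2)$. Give groups A, B and C the tastes $U_{i\ell}-3a$, $-5a/2$ and $-3a/2$, respectively. These utilities produce the choices just described.

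In the new population,
$$h(z)=\tfrac16\Big(z_1z_2\,(h^\circ(S)-\bar h),\ \ \eta(\bar p+2)z_1-\eta(\bar p+3)z_1z_2\Big),$$
$$p(z)=\tfrac13\Big(z_1z_2\,(p^\circ(S)+1)+z_1\Big).$$
Taking covariances with the standardized instruments gives $g_1=(\bar p+3)/12$, $g_2=(\bar p+1)/12$, and $M=[M^\circ,v]$, where
$$M^\circ=\frac1{24}\begin{pmatrix}0\\0\\OH\end{pmatrix},\qquad v=\frac\eta2\begin{pmatrix}g_2\\-g_1\\0\end{pmatrix}.$$
Here $O$ is an $(m-1)\times m$ matrix with orthonormal rows. In particular, $\rho_1=g_1\ge1/4$.

Each of $O$ and $Q$ discards one dimension, so (3) gives
$$s_{2r}(M)\ge s_{2r}(QM^\circ)\ge s_{2r+2}(H)/24\ge b/24 .$$
The column $v$ is orthogonal to $g$ and to every column of $QM^\circ$, and $\|v\|\le\eta\sqrt{20}/24<b/24$. It therefore forms a singular component of $QM$ that is smaller than the first $r-1$. By (1), the last column of $M_r$ is zero. FATE thus reports no effect on the last outcome, whereas the anchor's estimand for that outcome is $\eta g_2/(2g_1)\ge b/30$.

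It remains to find site designs with $b\ge cb_r$ and with at most $Cr$ sites and outcomes.

*Step 2: additive utility.* Let $V$ be uniform on $[0,1]^L$, and identify each site with a point $x\in[0,1]^L$. Version 1 has utility $x_1-V_1$. Version $\ell\ge2$ has utility $(x_1-V_1)-(x_\ell-V_\ell)$. These utilities are additive and bounded. Apart from null ties, version 1 is chosen exactly when $V\le x$ coordinatewise.

Let $n=4r+4$. Index the outcomes by the $n$ vectors $\nu\in\{1,2,\dots\}^L$ with the smallest products $|\nu|=\prod_\ell\nu_\ell$. The effect of version 1 on outcome $\nu$ is $n^{-1/2}\prod_\ell\cos(\pi\nu_\ell V_\ell)$, and the other versions have no effect. Integrating over $V\le x$ gives
$$h^\circ_\nu(x)=\frac{\psi_\nu(x)}{\sqrt n\,(\sqrt2\pi)^L\,|\nu|},\qquad\psi_\nu(x)=2^{L/2}\prod_\ell\sin(\pi\nu_\ell x_\ell).$$

For $t\ge1$, restricting $\nu_1,\dots,\nu_{L-1}$ to be at most $t^{1/L}$ shows that
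$$\#\{\nu:|\nu|\le t\}\ge\frac t2\Big(\sum_{i\le t^{1/L}}\frac1i\Big)^{L-1}\ge\frac t2\Big(\frac{\log t}L\Big)^{L-1}.$$
Hence every selected index satisfies $|\nu|\le Cn/\log^{L-1}(en)$.

Draw $m=2^{L+3}n$ sites uniformly, and let $\Psi$ have entries $\psi_\nu(x^s)/\sqrt m$. The functions $\psi_\nu$ are orthonormal and satisfy $\psi_\nu^2\le2^L$, so
$$\mathbb E\|\Psi'\Psi-I\|_F^2\le2^Ln^2/m=n/8 .$$
Fix sites for which $\|\Psi'\Psi-I\|_F^2\le n/8$. At most $n/2$ eigenvalues of $\Psi'\Psi$ are then below $1/2$, so $s_{n/2}(\Psi)\ge2^{-1/2}$. Since $H$ is $\Psi$ with its columns rescaled as above,
$$s_{2r+2}(H)\ge c\,n^{-3/2}\log^{L-1}(en)\ge cb_r .$$
This proves the theorem for $\mathcal A_L$. The case $L=1$ proves it for every class $\mathcal N_L$.

*Step 3: unrestricted choice.* Let $L_0=\min\{L,r\}$, and let $n$ be the smallest power of two with $L_0(n-1)\ge2r+2$. Then $n\le10r/L_0$. Let $\mathsf H$ be an $n\times n$ Hadamard matrix.

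Sites are pairs $(s,\ell)$ with $s\le n$ and $\ell\le L_0$, and there are $n$ equally likely types $t$. At site $(s,\ell)$, type $t$ takes version $\ell$ if $\mathsf H_{st}=1$ and is otherwise untreated. The effect of version $\ell$ on type $t$ is the unit vector of $\mathbb R^{nL_0}$ indexed by $(t,\ell)$.

Then $H$ is block diagonal, with $L_0$ blocks equal to $(\mathbf 1\mathbf 1'+\mathsf H)/(2n\sqrt{nL_0})$. All singular values of $\mathsf H$ equal $\sqrt n$, so each block has $n-1$ singular values of size at least $1/(2n\sqrt{L_0})$. Therefore $s_{2r+2}(H)\ge\sqrt{L_0}/(20r)=b_r/20$. ∎

Theorems 2 and 3 measure how many constant-effect versions are needed to imitate heterogeneous effects. Under additive utility, matching the reduced form to accuracy $\delta$ takes on the order of $\delta^{-1}\log^{L-1}(1/\delta)$ such versions in the worst case. This number is unbounded even when $L=1$, so the number of factors needed to fit the data need not count the true versions.

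## 4 Estimation

The lower bounds so far concern factor models. A different estimator might do better, particularly under additive utility, where $h$ depends on the instruments through only $L$ indices. I show that no estimator improves the rate in the following benchmark.

**Condition 6 (Gaussian Reduced Form).** *The researcher knows $\Omega$ and $g$, and observes $\hat M=M+\varepsilon J^{-1/2}E$, where $E$ has independent standard normal entries.*

This idealizes least squares with $N$ observations and uncorrelated, homoskedastic errors of total variance $\sigma^2$ across outcomes, so that $\varepsilon^2=\sigma^2/N$. The loss is $\|\check M-M\|_F^2$. For uncorrelated instruments with nonzero first stages, it equals $\sum_kg_k^2\|\check\beta_k-\beta_k\|^2$. Just-identified IV has risk $K\varepsilon^2$.

Let $\hat M_r$ be the fit (1) computed from $\hat M$. Choose $\hat r\le K$ to minimize
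$$\|\hat M-\hat M_r\|_F^2+32\varepsilon^2r .$$
This rule uses neither $L$ nor the class. For each class, define $r_\varepsilon=\min\{r:b_r\le\varepsilon\}$.

**Theorem 4.** *Suppose Condition 6 holds with $0<\varepsilon<1$ and $J\ge K\ge C$. Over the populations in any one of the three classes that have these dimensions,*
$$c\,\varepsilon^2\min\{K,r_\varepsilon\}\le\inf_{\check M}\sup\mathbb E\|\check M-M\|_F^2\le\sup\mathbb E\|\hat M_{\hat r}-M\|_F^2\le C\varepsilon^2\min\{K,r_\varepsilon\}.$$
*The lower bound holds even if the distribution of instruments and choices, including the utilities in the additive case, is known.*

*Proof. Upper bound.* Fix $r\le K$. Put $x=\|\hat M_{\hat r}-M\|_F$, $\zeta=\|\hat M-M\|$ and $t=32\varepsilon^2$. Compare the penalized criterion at $\hat M_{\hat r}$ and at $M_r$. Their difference $\hat M_{\hat r}-M_r$ has rank at most $r+\hat r$, so
$$x^2\le\Delta_r^2+t(r-\hat r)+2\zeta\sqrt{r+\hat r}\,(x+\Delta_r).$$
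The last term is at most $4\zeta^2(r+\hat r)+(x^2+\Delta_r^2)/2$.

Let $\xi=\max\{\|E\|-2\sqrt J,0\}$. Since $K\le J$, we have $\Pr(\xi>u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001), and so $\mathbb E\xi^2\le2$. Also $4\zeta^2\le t+8\varepsilon^2\xi^2/J$ and $r+\hat r\le2J$. Combining these bounds gives $x^2\le3\Delta_r^2+4tr+32\varepsilon^2\xi^2$, and therefore
$$\mathbb Ex^2\le3\Delta_r^2+192\,r\varepsilon^2.\tag{4}$$
Take $r=\min\{K,r_\varepsilon\}$, and use Theorem 2 together with $\Delta_K=0$.

*Lower bound.* Let $C_0$ be a constant such that the population of Theorem 3 with index $k$ has at most $C_0k$ instruments. For $K\ge C_0$, set
$$k=\min\{\lfloor K/C_0\rfloor,\ r_\varepsilon-1\}.$$
Because $b_1=1>\varepsilon$, we have $k\ge c\min\{K,r_\varepsilon\}$, $k\geq1$ and $b_k>\varepsilon$.

Take that population, and add independent irrelevant instruments until there are $K$. Its matrix $M^*$ satisfies $s_k(M^*)\ge w:=cb_k$. Choose $R$ with $\|R\|\le1$ such that $M^*R=wU_0$, where $U_0$ has $k$ orthonormal columns.

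For a sign matrix $\Xi\in\{-1,1\}^{k\times J}$, replace every effect $\tau_{i\ell}$ by $\alpha\,\tau_{i\ell}R\,\Xi/\sqrt J$. Here $\alpha=\min\{\alpha_0,\varepsilon/w\}$, and $\alpha_0$ is an absolute constant chosen below. Choices are unchanged, and the population stays in its class whenever $\|\Xi\|\le\sqrt J/\alpha_0$. The new reduced form is
$$M=\delta\,U_0\Xi/\sqrt J,\qquad\delta=\alpha w\in[c\varepsilon,\varepsilon].$$

Give $\Xi$ independent uniform signs. The data are informative about it only through $\sqrt J\,U_0'\hat M$, which is $\delta\Xi$ plus independent $N(0,\varepsilon^2)$ errors. Since $\delta\le\varepsilon$, every estimator of one sign has Bayes mean squared error at least an absolute constant $c_0>0$.

Given $\check M$, let $\check\Xi$ be $\sqrt J\,U_0'\check M/\delta$ with its entries clipped to $[-1,1]$. Then
$$\|\check M-M\|_F^2\ge\frac{\delta^2}J\|\check\Xi-\Xi\|_F^2,\qquad\|\check\Xi-\Xi\|_F^2\le4kJ .$$
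Since $k\le J$, $\mathbb E\|\Xi\|$ is at most an absolute multiple of $\sqrt J$ (Vershynin, 2018, Section 4.4). For $\alpha_0$ small enough, the event $\|\Xi\|>\sqrt J/\alpha_0$ therefore has probability at most $c_0/8$. Discarding this event, the maximal risk over the class is at least
$$k\delta^2(c_0-4c_0/8)\ge c\,\varepsilon^2\min\{K,r_\varepsilon\}.\qquad∎$$

The order of $r_\varepsilon$ is $\varepsilon^{-2/3}$ for $\mathcal N_L$, $\varepsilon^{-2/3}\log^{2(L-1)/3}(e/\varepsilon)$ for $\mathcal A_L$, and $\min\{\sqrt L/\varepsilon,\varepsilon^{-2}\}$ for $\mathcal U_L$. With $\sigma$ fixed and $K\ge r_\varepsilon$, these give the last column of the table in Section 1. If effects happen to be constant, (4) shows that the same estimator has risk at most $192L\varepsilon^2$, the parametric rate.

The gain in Theorem 4 is an average over instruments, and I do not claim a gain for the anchor alone. The anchor is nevertheless protected. The rule discards only singular values of $Q\hat M$ that are at most $\sqrt{32}\,\varepsilon$. Its estimate therefore lies within $\sqrt{32}\,\varepsilon/\rho_1$ of just-identified IV, whose own root mean squared error is $\varepsilon/\rho_1$.

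## 5 Conclusion

With bounded heterogeneous effects, a fixed number of factors does not preserve the causal interpretation of FATE, and the scope for negative weights grows as the anchor weakens. Letting the number of factors grow restores that interpretation approximately, at the sharp rates of Theorems 2 and 3. In the Gaussian benchmark it also yields a rate-optimal estimator. The number of factors is thus better treated as a tuning parameter than as the number of versions of treatment.

Several questions remain. The constants under additive utility depend on $L$ and have not been optimized, so the rates say little about a two-factor fit; Theorem 1 is the relevant result there. The bias results use 2SLS weighting without covariates, and two-step weights may change the estimand. Finally, Theorem 4 concerns estimators built from reduced-form coefficients with uncorrelated errors. Correlated errors, or information in higher moments of the outcomes, may change the attainable rate.
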